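\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\def\R{\mathbb{R}}
\def\X{\mathbf{X}}
\def\A{\mathbf{A}}
\def\K{\mathbf{K}}
\def\T{\mathbf{T}}
\def\om{\mathbf{\Omega}}
\def\D{\mathcal{D}}
\def\kk{\mathbf{k}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[Rates for distributionally robust chance-constraints]
{Sharp convergence rates for distributionally robust polynomial
chance-constraints with unbounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\X^*_\eps$ be the set of decisions that satisfy finitely many polynomial
inequalities with probability greater than $1-\eps$ under every mixture of
distributions $\mu_a$, $a\in\A$. Lasserre and Weisser approximate it from inside
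by sets $\{w_d<\eps\}$, where $w_d$ solves a semidefinite program, and prove that
$w_d$ tends in $L_1$ to the worst-case violation probability. We determine the
speed of this convergence. Let $\Lambda_d$ be the $d$-th partial Carleman sum of
the family. The hierarchy converges as soon as $\Lambda_d\to\infty$. Under mild
regularity and tail conditions its error has exact order $1/\Lambda_d$ on
\emph{every} nontrivial instance, for example $d^{-1/2}$ for Gaussian mixtures and
$1/\log d$ for Laplace mixtures. For nondegenerate instances with Gaussian or
heavier tails, the volume missed at a fixed $\eps$ has the same order up to a
logarithm. Finally, for Gaussian mixtures and a regular constraint, Stokes
constraints reduce the error from $d^{-1/2}$ to $d^{-2}$, an order that no scheme
based on polynomial majorants can improve.
\end{abstract}
\maketitle

\section{Introduction}

\subsection*{Motivation}
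A decision $x\in\X\subset\R^n$ is to satisfy polynomial constraints
$f_\ell(x,\omega)>0$, $\ell=1,\dots,s_f$, that involve a noise $\omega\in\R^p$.
All that is known about the law of $\omega$ is that it is a mixture of
distributions $\mu_a$, $a\in\A$. The worst-case violation probability and the
feasible set at level $\eps\in(0,1)$ are
\[
\kappa(x):=\max_{a\in\A}\mu_a\{\omega:\min_\ell f_\ell(x,\omega)\le0\},
\qquad \X^*_\eps:=\{x\in\X:\kappa(x)<\eps\}.
\]
Extending \cite{L17}, Lasserre and Weisser \cite{LW} compute polynomials
$w_d\ge\kappa$ by semidefinite programming and set
$\X^d_\eps:=\{x\in\X:w_d(x)<\eps\}$. Their main result
\cite[Theorems 4.3 and 4.4]{LW} states that
\begin{equation}\label{old}
\|w_d-\kappa\|_{L_1(\lambda)}\to0\quad\mbox{and}\quad
\lambda(\X^*_\eps\setminus\X^d_\eps)\to0,
\end{equation}
where $\lambda$ is the normalized Lebesgue measure on $\X$. No rate is given. They
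also add Stokes constraints, whose benefit is documented by experiments.

Rates are known for related problems. For the volume of a compact semi-algebraic
set, the first bound is due to Korda and Henrion \cite{KH}. Schlosser, Tacchi and
Lazarev \cite{STL} obtained algebraic rates, with exponents that deteriorate with
the dimension, both with and without Stokes constraints; see also \cite{TLH,HL}.
For polynomials of \emph{fixed} degree on \emph{compact} sets, sharp degree bounds
in Putinar's theorem were found by Taveira Blomenhofer et al.\ \cite{TB} and by
Zhao and Gan \cite{ZG}. On $\R^n$, rates for polynomial minimization are studied in
\cite{GKK,KMS}. Closest to our noise model, Diakonikolas and Kane \cite{DK} show
that under one Gaussian law a polynomial threshold function has pointwise
polynomial majorants of degree $d$ with mean error $\widetilde O(d^{-1/2})$.
Koehler and Wu \cite{KW} quantify $L_2$ approximation under Carleman's condition.

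We know of no rate for (\ref{old}). It calls for sum-of-squares (SOS) certificates
on an unbounded set, for polynomials of growing degree, that are valid for a
continuum of distributions at once.

\subsection*{The uncertainty framework}
As in \cite{LW}, every moment of $\mu_a$ is a polynomial in $a$. Let $R_k$ be the
largest $L_k(\mu_a)$-norm of $1+|\omega|$; the precise definition is
(\ref{carleman}). The quantity that governs the hierarchy is the partial Carleman
sum $\Lambda_d=\sum_{k\le d}1/R_k$.

\subsection*{Contribution}
We analyze the semidefinite programs of \cite{LW} as they stand. Items (i)--(iii)
include joint chance-constraints.

(i) The convergence (\ref{old}) holds whenever $\Lambda_d\to\infty$. This weakens
the exponential moment condition \cite[Assumption 2.5]{LW} and removes
\cite[Assumption 2.4(iii)--(iv)]{LW}. In particular it covers Poisson and binomial
mixtures, which charge zero sets of polynomials.

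(ii) Under mild conditions on the family, and none on the geometry of the
$f_\ell$,
\[
\|w_d-\kappa\|_{L_1(\lambda)}\asymp1/\Lambda_d
\]
as soon as $\kappa$ takes a value in $(0,1)$. For tails $\exp(-|\omega|^\alpha)$
the error has order $d^{-(1-1/\alpha)}$ if $\alpha>1$ and $1/\log d$ if
$\alpha=1$. If $\alpha<1$ it does not tend to zero.

(iii) For nondegenerate instances with $\Lambda_d=O(\sqrt d)$, the part of
$\X^*_\eps$ missed by the first $d$ steps has volume between $c/\Lambda_d$ and
$C\log\Lambda_d/\Lambda_d$. Markov's inequality and (ii) would only give
$C\Lambda_d^{-1/2}$.

(iv) For Gaussian mixtures and one constraint with $\nabla_\omega f\ne0$ on
$\{f=0\}$, the hierarchy with Stokes constraints has error $O(d^{-2})$ in every
dimension. A factor $\log^4d$ is lost if the description of $\A$ is degenerate. In
the first numerical example of \cite{LW}, the exact orders without and with Stokes
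constraints are $d^{-1/2}$ and $d^{-2}$.

\subsection*{Methodology}
The upper bounds come from explicit feasible solutions. We build an SOS partition
of unity of mesh $1/\Lambda_d$ by Bang's argument for quasianalytic classes
\cite{Bang,NSV}; compare \cite{KW}. Each piece is multiplied by a local
certificate derived from $(1-f/f(\xi))^2$. Multipliers of this kind, combined with
a partition of unity and with Kane's relative anticoncentration \cite{Kane}, are
also the basis of \cite{DK}.

The supremum over $a$ is handled by a Positivstellensatz whose degree is
\emph{linear} in that of the polynomial to be certified. It draws on the kernel
method \cite{LS,GKV} and on high-degree perturbations \cite{LN}. For (iv) we write
an exact certificate with smooth coefficients, using a boundary layer with
vanishing moments. We then approximate its square roots and absorb the residual, as
is done for analytic certificates in \cite{ZG}.

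\subsection*{Pros and cons}
The exponents do not depend on the dimensions or on the degrees of the $f_\ell$.
The lower bound in (ii) holds instance by instance, so the slow convergence without
Stokes constraints is intrinsic. On the other hand, our constants depend on all the
data and are not tracked, a logarithmic gap remains in (iii), and (iv) concerns
Gaussian mixtures only.

\section{Notation, definitions and preliminaries}

\subsection{Notation and definitions}
The sets $\X\subset\R^n$ and $\A=\{a\in\R^t:q_j(a)\ge0,\ j\le L\}$ are nonempty,
compact and basic semi-algebraic, and each description contains a ball constraint.
We assume that $\X$ is the closure of its interior. The noise lives in a basic
closed semi-algebraic set $\om\subset\R^p$. The $f_\ell$ are nonconstant, of degree
at most $D$, and
\[
\K:=\{(x,\omega)\in\R^{n+p}:\min_\ell f_\ell(x,\omega)\le0\},\qquad
\K_x:=\{\omega:(x,\omega)\in\K\}.
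\]
For a set $Z$ described by inequalities $g_j\ge0$, the cone $Q(Z)_d$ consists of the
sums $\sigma_0+\sum_j\sigma_jg_j$ with SOS $\sigma_j$ and all terms of degree at most
$2d$. A product of sets is described by all the inequalities of its factors, and
$Q(Z,-f)_d$ has the extra generator $-f$. By Putinar's theorem \cite{Put}, a
polynomial that is positive on $Z=\A$ or $Z=\X\times\A$ lies in some $Q(Z)_d$. The
letters $c,C$ denote positive constants that depend on the data, but not on the
degrees $d,N$.

Put $\tau_d:=1/d$ if the error bound
\begin{equation}\label{eb}
\dist(a,\A)\le C\max\{0,-q_1(a),\dots,-q_L(a)\}
\end{equation}
holds near $\A$, and hence on every bounded set. This is so for balls and
polytopes with their usual descriptions. Otherwise put $\tau_d:=\log^2(2d)/d$. Only
in this second case do we use the following result.

\begin{thm}[{\cite[Theorem 1.1]{ZG}}]\label{zg}
Let $P$ range over a set of polynomials with bounded degrees and coefficients.
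There is $C$ such that, if $P\ge\eta$ on $\A$ with $0<\eta\le1$, then
$P\in Q(\A)_d$ for some $d\le C\eta^{-1/2}\log^2(2/\eta)$.
\end{thm}

\subsection{The family $(\mu_a)$}
Throughout, $(\mu_a)_{a\in\A}$ is a measurable family of probability measures on
$\om$ whose moments $p_\beta(a)=\int\omega^\beta d\mu_a$ are polynomials. Thus
$\T h(x,a):=\int h(x,\omega)\,d\mu_a(\omega)$ is a polynomial whenever $h$ is.
Rates require some regularity.

\begin{assumption}\label{reg}
(i) $\deg p_\beta\le C(1+|\beta|)$.

(ii) The family extends to an open set $U\supset\A$ as a family of signed measures
with moments $p_\beta(a)$. The absolute moments of each order are bounded on $U$,
and $\|\mu_a-\mu_{a'}\|_{TV}\le C|a-a'|$ on $U$.

(iii) There is a measure $\bar\mu$ with density at most
$C\prod_i(1+\omega_i^2)^{-1}$ such that $\mu_a\le\bar\mu$ for all $a\in\A$.
\end{assumption}

When this assumption is not in force we take $U=\A$. Define
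\begin{equation}\label{carleman}
m_k:=\sup_{a\in U}\int(1+|\omega|)^kd|\mu_a|,\qquad
R_k:=\Big(\frac{m_k}{m_0}\Big)^{1/k},\qquad
\Lambda_d:=\sum_{k=1}^d\frac1{R_k}.
\end{equation}
The sequence $(m_k)$ is log-convex. Hence $1\le R_1\le R_2\le\cdots$,
$\Lambda_d\le d$, and $\Lambda_{jd}\le j\Lambda_d$ for integers $j\ge1$. A uniform
exponential moment gives $R_k=O(k)$, so that $\Lambda_d\ge c\log d$. For lower
bounds we ask that the densities be as large as the moments suggest.

\begin{assumption}\label{tail}
$\om=\R^p$, $R_k\to\infty$, and there is $c>0$ such that each $\mu_a$, $a\in\A$,
has a density $\theta_a$ with $\theta_a\ge c^k$ on $\{|\omega|\le cR_k\}$ for all
$k\ge1$.
\end{assumption}

\begin{ex}\label{examples}
Let $\alpha>0$ and
$\theta_a(\omega)\propto\exp(-|\Gamma^{-1}(\omega-\mathbf m)|^\alpha)$, where
$a=(\mathbf m,\Gamma)$ and $\Gamma$ is invertible on $\A$. Both assumptions hold
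and $R_k\asymp k^{1/\alpha}$. So $\Lambda_d$ has order $d^{1-1/\alpha}$, $\log d$
or $1$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. Gaussians parametrized by
mean and covariance behave like $\alpha=2$. Exponential distributions satisfy
Assumption \ref{reg}; see \S\ref{ext}.
\end{ex}

In all our statements $a\mapsto\mu_a$ is weakly continuous on $\A$. This follows
from Assumption \ref{reg}(ii) or, when $\Lambda_d\to\infty$, from Carleman's
criterion and the method of moments. By the Portmanteau theorem
$(x,a)\mapsto\mu_a(\K_x)$ is upper semicontinuous, and the same holds for any closed
set in place of $\K$. So the maximum defining $\kappa$ is attained and $\kappa$ is
upper semicontinuous. We put $\rho:=\int\kappa\,d\lambda$.

\subsection{Two certificates of linear degree}

\begin{lem}\label{norm}
Let $Z$ be $\A$ or $\X\times\A$, and let $O$ be an open neighborhood of $Z$. There
is $C$ such that for all $N\ge1$, $R>0$, and every polynomial $G(z,\omega)$ of
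degree at most $N$ with $|G|\le1$ on $O\times[-R,R]^p$,
\[
C\Theta_N\pm G\in Q(Z\times\R^p)_{CN},\qquad\mbox{where }
\Theta_N:=\prod_{i=1}^p\big(1+(4\omega_i/R)^{2N}\big).
\]
The case $p=0$, with $\Theta_N=1$, is allowed.
\end{lem}

\begin{lem}\label{sup}
Let $O$ be an open neighborhood of $\X\times\A$. There is $C$ such that for every
polynomial $G(x,a)$ of degree at most $N$ and every $\Phi\in C^2(O)$, some
$w\in\R[x]$ satisfies $w-G\in Q(\X\times\A)_{CN}$ and
\[
\int w\,d\lambda\le\int\max_{a\in\A}\Phi(x,a)\,d\lambda(x)
+C\sup_O|G-\Phi|+C\tau_N^2\|\Phi\|_{C^2(O)}.
\]
The case $n=0$, where $w$ is a number, is allowed.
\end{lem}

See \S\ref{pf-norm} and \S\ref{pf-sup} for the proofs.

\section{The rate of the semidefinite hierarchy}

In SOS form, step $d$ of the hierarchy of \cite[\S4.2 and \S5.3]{LW} reads
\begin{equation}\label{sdp}
\begin{array}{rl}
\rho^*_d:=\displaystyle\inf_{h,w}&\displaystyle\int w\,d\lambda\\[2mm]
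\mbox{s.t.}&h-1\in Q(\X\times\om,-f_\ell)_d,\quad\ell=1,\dots,s_f,\\
&h\in Q(\X\times\om)_d,\qquad w-\T h\in Q(\X\times\A)_d.
\end{array}
\end{equation}
Here $w\in\R[x]$ has degree at most $2d$, and $h$ is a combination of monomials
$x^\gamma\omega^\beta$ with $|\gamma|+\max(|\beta|,\deg p_\beta)\le2d$. Feasibility
implies $h\ge1_\K$ on $\X\times\om$, and so $w\ge\kappa$ on $\X$.

We let $(h_d,w_d)$ be any feasible pair whose value is within $d^{-2}$ of
$\rho^*_d$. Then $\|w_d-\kappa\|_{L_1(\lambda)}$ equals $\rho_d^*-\rho$ up to
$d^{-2}$. By Markov's inequality, for every $r>0$,
\begin{equation}\label{markov}
\lambda(\X^*_\eps\setminus\X^d_\eps)\le
\lambda\{\eps-r<\kappa<\eps\}+\|w_d-\kappa\|_{L_1(\lambda)}/r.
\end{equation}

\subsection{The main result}

\begin{thm}\label{main}
(i) If $\Lambda_d\to\infty$ then $\rho^*_d\to\rho$, and (\ref{old}) holds for every
$\eps$.

(ii) Under Assumption \ref{reg}, for all large $d$,
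\[\rho^*_d-\rho\le C(\Lambda_d^{-1}+\tau_d).\]

(iii) Let Assumptions \ref{reg} and \ref{tail} hold, and let $0<\kappa(x_0)<1$ for
some $x_0\in\X$. There are $c>0$ and a neighborhood of $x_0$ in $\X$ on which
$w\ge\kappa+c/\Lambda_d$, for every $d$ and every $w$ feasible for (\ref{sdp}). In
particular $\rho^*_d-\rho\ge c'/\Lambda_d$ for some $c'>0$.
\end{thm}

In the setting of (iii), the hierarchy therefore converges if and only if
$\Lambda_d\to\infty$. Moreover $\rho_d^*-\rho\asymp1/\Lambda_d$ whenever
$\tau_d\Lambda_d$ is bounded. This is automatic under (\ref{eb}), and it holds for
every $\A$ in Example \ref{examples}. The proof is in \S\ref{pf-upper} and
\S\ref{pf-lower}. We now describe the construction behind (i) and (ii).

\subsection{Basic idea: a partition of unity by sums of squares}
Fix a Schwartz function $\psi\ge0$ on $\R$, with integral $1$, whose Fourier
transform is supported in $[-1,1]$. For $\delta>0$ and $j\in\mathbb Z$ let
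$\psi_j(s):=\psi(s/\delta-j)$. Poisson summation gives $\sum_j\psi_j=1$. Put
$I:=\{j\in\mathbb Z:|j|\le\delta^{-2}\}$ and $\nu:=(4D+2)(n+p)+1$, and fix $b\ge1$
with $\X\subset[-b,b]^n$.

\begin{lem}\label{partition}
Let $\Lambda_d\to\infty$. For all large $N$ there are $0<\delta\le C/\Lambda_N$ and
univariate polynomials $W$ and $\phi_j$, $j\in I$, of degree at most $2N+2$, such
that:

(a) $1+|s|^\nu\le CW(s)$ on $\R$, $W\le2$ on $[-b,b]$, and
$\int\prod_iW(\omega_i)^2d|\mu_a|\le C$ for $a\in U$;

(b) $\psi_j\le\phi_j\le\psi_j+C\delta^\nu W$ and $\sum_{j\in I}\phi_j\ge1$ on $\R$.
\end{lem}

See \S\ref{pf-partition} for the proof. For $r\le n+p$, $j\in I^r$ and $y\in\R^r$,
write
\[
\psi_j(y)=\prod_i\psi_{j_i}(y_i),\quad \phi_j(y)=\prod_i\phi_{j_i}(y_i),\quad
B_j(y)=\prod_i\big(1+(y_i/\delta-j_i)^2\big)^D.
\]
Nonnegative univariate polynomials are SOS. Hence each $\phi_j$ is SOS, and so is
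$\sum_{j\in I^r}\phi_j-1$. Moreover
\begin{align}
\sum_j\psi_j(y)B_j(y)(1+|y/\delta-j|)^2&\le C,\label{decay}\\
\sum_j(\phi_j-\psi_j)(y)B_j(y)&\le C\delta\prod_iW(y_i)^2.\label{replace}
\end{align}
The first bound holds because $\psi$ decays rapidly. The second sum has
$O(\delta^{-2r})$ terms, in which $\phi_j-\psi_j\le C\delta^\nu\prod_iW(y_i)$ and
$B_j\le C\delta^{-4Dr}\prod_iW(y_i)$.

Let $\Delta(z)$ be the distance from $z=(x,\omega)$ to the \emph{complex} zero set
of $F:=\prod_\ell f_\ell$, and put $e(z):=(1+\Delta(z)/\delta)^{-2}$.

\begin{lem}\label{feasible}
There is $C_1$ such that, for every set $\K'\supset\K$, the polynomial
\begin{equation}\label{h}
h:=\sum_{j\in I^{n+p}}c_j\phi_j,\qquad
c_j:=\begin{cases}1&\mbox{if }\delta j\in\K',\\
C_1e(\delta j)B_j&\mbox{otherwise,}\end{cases}
\end{equation}
is SOS and satisfies $h-1\in Q(\R^{n+p},-f_\ell)_{CN}$ for every $\ell$.
\end{lem}

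\begin{proof}
Since $h-1=\sum_j(c_j-1)\phi_j+(\sum_j\phi_j-1)$, it suffices to certify $c_j-1$
when $\xi:=\delta j\notin\K$. If $\Delta(\xi)<\delta$ then $e(\xi)\ge1/4$, and
$c_j-1$ is SOS once $C_1\ge4$.

Otherwise let $P(v):=1-f_\ell(\xi+\delta v)/f_\ell(\xi)$, where $v=z/\delta-j$.
Factoring $f_\ell$ along lines through $\xi$ gives
$|P(v)|\le(1+\delta/\Delta(\xi))^D-1$ for $|v|\le1$. So the coefficients of $P$
satisfy $\sum_\gamma P_\gamma^2\le Ce(\xi)$. By Lagrange's identity
$(\sum_\gamma P_\gamma^2)\sum_{|\gamma|\le D}v^{2\gamma}-P^2$ is SOS. Hence so is
$c_j-P^2$, for $C_1$ large. Finally
$P^2-1=(f_\ell/f_\ell(\xi))^2-2f_\ell/f_\ell(\xi)$, and $f_\ell(\xi)>0$.
\end{proof}

\subsection{The inner approximations}
By Fubini's theorem,
\begin{equation}\label{average}
\int_0^1\lambda(\X^*_\eps\setminus\X^d_\eps)\,d\eps
=\int(\min(w_d,1)-\kappa)\,d\lambda .
\end{equation}
So both bounds of Theorem \ref{main} apply to the missed volume averaged over
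$\eps$. For a fixed $\eps$, one must rule out that the error of $w_d$ concentrates
near $\{\kappa=\eps\}$. We do so for the nested inner approximations
$\widehat\X^d_\eps:=\bigcup_{k\le d}\X^k_\eps$.

\begin{thm}\label{sets}
Let Assumption \ref{reg} hold, with $\Lambda_d\to\infty$ and
$\Lambda_d=O(\sqrt d)$. Suppose that for all $r>0$,
\begin{equation}\label{margin}
\sup_{x\in\X}\bar\mu\{\omega:\Delta(x,\omega)\le r\}\le Cr,\qquad
\lambda\{|\kappa-\eps|\le r\}\le Cr.
\end{equation}
Then $\lambda(\X^*_\eps\setminus\widehat\X^d_\eps)\le C\log\Lambda_d/\Lambda_d$ for
large $d$. If moreover Assumption \ref{tail} holds and
$\lambda\{\eps-r<\kappa<\eps\}\ge cr$ for small $r$, then
$\lambda(\X^*_\eps\setminus\widehat\X^d_\eps)\ge c/\Lambda_d$.
\end{thm}

See \S\ref{pf-sets} for the proof. The second condition in (\ref{margin}) holds for
almost every $\eps$, because a distribution function is differentiable almost
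everywhere. The first holds for additive noise,
$f_\ell=\langle u_\ell,\omega\rangle+g_\ell(x)$ with $u_\ell\ne0$, since for $r\le1$
the set in question lies in $s_f$ slabs of width $Cr$. Remark \ref{regular-margin}
gives another case.

\section{The acceleration due to Stokes constraints}\label{stokes}

In this section there is one constraint $f$, and $\mu_a$ is the Gaussian law on
$\R^p$ with mean $\mathbf m(a)$ and covariance $\Sigma(a)$. Both are polynomial in
$a$, and $\Sigma(a)\succ0$ on $\A$. For a vector field $u(x,a,\omega)\in\R^p$ let
\[
\D u:=\operatorname{div}_\omega(\Sigma u)-\langle\omega-\mathbf m,u\rangle
=\theta_a^{-1}\operatorname{div}_\omega(\theta_a\Sigma u).
\]
With $v$ a polynomial vector field, the hierarchy with Stokes constraints is
\begin{equation}\label{sdp-stokes}
\begin{array}{rl}
\rho^S_d:=\displaystyle\inf_{h,w,\vartheta,v}&\displaystyle\int w\,d\lambda\\[2mm]
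\mbox{s.t.}&h+\vartheta+\D(fv)-1\in Q(\X\times\A\times\R^p,-f)_d,\\
&h\in Q(\X\times\R^p)_d,\qquad \vartheta,\ w-\T h-\vartheta\in Q(\X\times\A)_d,
\end{array}
\end{equation}
all terms having degree at most $2d$. For $p=1$, $\D(\omega^\beta f)$ is the
polynomial $q_\beta$ of \cite[\S4.3]{LW}, and (\ref{sdp-stokes}) is the dual
hierarchy considered there. Note that $h$ may not depend on $a$.

Call $f$ \emph{regular} if $\nabla_\omega f\ne0$ at every zero of $f$ in
$\X'\times\R^p$, for some compact semi-algebraic neighborhood $\X'$ of $\X$. The
three examples of \cite[\S4.4]{LW} are regular. For regular $f$ the divergence
theorem gives $\int_{\K_x}\D(fv)\,d\mu_a=0$, so feasibility again implies
$w\ge\kappa$. A positive semi-algebraic function of one variable decays at most
polynomially, so for some integer $M$,
\begin{equation}\label{loj}
|f|+|\nabla_\omega f|\ge c(1+|\omega|^2)^{-M}\quad\mbox{on }\X'\times\R^p.
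\end{equation}

\begin{thm}\label{th-stokes}
(i) If $f$ is regular then $\rho^S_d-\rho\le C\tau_d^2$ for large $d$. Under
(\ref{eb}) this is $Cd^{-2}$.

(ii) Let $\X=[-1,1]$ and $f=\omega-x$, and let the mean and standard deviation range
over the box $[-0.1,0.1]\times[0.8,1]$. Every polynomial $w$ of degree at most $2d$
satisfies $\|w-\kappa\|_{L_1(\lambda)}\ge cd^{-2}$. Hence
\[\rho^*_d-\rho\asymp d^{-1/2}\quad\mbox{and}\quad\rho^S_d-\rho\asymp d^{-2}.\]
\end{thm}

See \S\ref{pf-stokes} for the proof. The obstruction in (ii) comes from robustness:
$\kappa$ has a corner where the worst-case distribution switches. By
(\ref{average}), with Stokes constraints the missed volume is $O(\tau_d^2)$ on
average over $\eps$. By (\ref{markov}) it is $O(\tau_d)$ at each $\eps$ that
satisfies the second condition in (\ref{margin}).

\begin{rem}
Regularity cannot be dropped. For $p=1$ and $f=\omega^2$ we have $\kappa=0$, while
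$\D(fv)$ vanishes at $\omega=0$. Thus $h+\vartheta\ge1_{\{0\}}$, and Lemma
\ref{onesided} below gives $\rho_d^S\ge cd^{-1/2}$.
\end{rem}

\begin{rem}\label{regular-margin}
For regular $f$, the first condition in (\ref{margin}) holds with
$d\bar\mu=Ce^{-c|\omega|^2}d\omega$. Indeed, if $|\omega|\le j$ and
$\Delta\le r\le1$, then $|f|\le Crj^D$. By (\ref{loj}),
$|f|\le r'(|f|+|\nabla_\omega f|)$ with $r'=Crj^{D+2M}$. By (\ref{roots}) below, or
trivially if $r'>1/2$, such $\omega$ fill a volume at most $Cr'j^p$. It remains to
sum over the shells $j-1\le|\omega|\le j$.
\end{rem}

\section{Extension to noise on the positive orthant}\label{ext}

For mixtures of exponential distributions on $\R^p_+$, Theorem \ref{main} gives
$O(1/\log d)$. Redundant inequalities improve this bound to $O(d^{-1/2})$. For all
$J\subset\{1,\dots,p\}$ put $\omega^J=\prod_{i\in J}\omega_i$. Add $\omega^J$ to the
description of $\om$, and add $-f_\ell\omega^J$ alongside the generator $-f_\ell$ in
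(\ref{sdp}).

To prove the bound, write $\omega_i=y_i^2$ and give the $y_i$ independent uniform
signs. The law of $y$ has density $\prod_i|y_i|a_i^{-1}e^{-y_i^2/a_i}$. It
satisfies Assumption \ref{reg} with $R_k\asymp\sqrt k$. Apply Theorem
\ref{main}(ii) in the variables $(x,y)$ and average the certificates over all sign
changes of $y$. This leaves $\T h$ unchanged and turns each square into a sum
$\sum_J\omega^JP_J(x,\omega)^2$.

\section{Conclusion}
Without Stokes constraints, the accuracy of the Lasserre--Weisser hierarchy is set
by the tails of the noise, through the Carleman sum. With them, on regular Gaussian
instances, it reaches the order $d^{-2}$ imposed by the corners of $\kappa$. It
remains open whether the logarithm in Theorem \ref{sets} is needed, and whether
Theorem \ref{th-stokes} extends to joint chance-constraints.

\section{Appendix}

\subsection{Kernels}
We use Chebyshev's inequality: if $\deg P\le k$ and $|s|\ge1$, then
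$|P(s)|\le(2|s|)^k\max_{[-1,1]}|P|$. Let $\pi$ be the arcsine law on an interval, or
the product of such laws on a cube. For an even trigonometric polynomial $J$, define
the symmetric polynomial
\[[J](\cos u,\cos u'):=\tfrac12\big(J(u-u')+J(u+u')\big).\]
Integration against $[J](s,\cdot)\,d\pi$ is convolution with $J$ in the angle. If
$0\le J\le M$ and $\deg J\le2N$, then by Chebyshev's inequality
\begin{equation}\label{lift}
[J](s,s')+M(2s)^{2N}\quad\mbox{is SOS in $s$, for each }s'\in[-1,1].
\end{equation}

Let $F_N=\sum_{|j|<N}(1-|j|/N)e^{iju}$ be the Fej\'er kernel, so that
$0\le F_N\le N$. The Jackson kernel $J_N$ is $F_N^2$ normalized to have mean $1$. It
satisfies $J_N\le2N$ and has second moment $O(N^{-2})$. On a cube $[-b,b]^r$ put
\[
\kk(z,\xi):=\prod_i[J_N]\Big(\frac{z_i}b,\frac{\xi_i}b\Big),\qquad
\kk^+(z,\xi):=\prod_i\Big([J_N]\Big(\frac{z_i}b,\frac{\xi_i}b\Big)
+2N\Big(\frac{2z_i}b\Big)^{2N}\Big).
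\]
These kernels have the following properties.

(K1) On the cube, $\kk$ is symmetric and nonnegative, and
$\int\kk(z,\cdot)\,d\pi=1$. Since $J_N$ is even,
$|\int\kk(z,\cdot)\Psi\,d\pi-\Psi(z)|\le CN^{-2}\|\Psi\|_{C^2}$. In particular
$\int\kk(z,\xi)|z-\xi|^2d\pi(\xi)\le CN^{-2}$.

(K2) By (\ref{lift}), $\kk^+(\cdot,\xi)$ and $\int\kk^+(\cdot,\xi)\,d\pi(\xi)-1$ are
SOS of degree at most $2rN$. For $z\in[-b/4,b/4]^r$ we have
$0\le\kk^+-\kk\le C2^{-N}$.

\subsection{Proof of Lemma \ref{norm}}\label{pf-norm}
\emph{Step 1: a cube.} By (\ref{lift}), $k_{+1}:=[2F_{2N}]+4N(2s)^{2N}$ and
$k_{-1}:=[F_N]+4N(2s)^{2N}$ are SOS in $s$. Their difference is the de la Vall\'ee
Poussin kernel, which reproduces polynomials of degree at most $N$. Also
$\int(k_{+1}+k_{-1})\,d\pi=3+8N(2s)^{2N}$. So if $\deg G\le N$ and $|G|\le1$ on
$[-1,1]^r$, then
\[
\prod_i\big(3+8N(2s_i)^{2N}\big)\pm G(s)=\sum_{\iota\in\{\pm1\}^r}
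\int\prod_ik_{\iota_i}(s_i,s_i')\,\big(1\pm\iota_1\cdots\iota_rG(s')\big)\,d\pi(s')
\]
is SOS. As $8N\le3\cdot4^N$, so is $3^r\prod_i(1+(4s_i)^{2N})\pm G$.

\emph{Step 2: patching.} Let $Z\subset\R^k$. Choose $r_0>0$ and
$z^1,\dots,z^J\in Z$ such that the cubes $z^j+[-r_0,r_0]^k$ lie in $O$ and the sets
$\{W_j<1/2\}$ cover $Z$, where $W_j:=(16|z-z^j|^2/r_0^2)^k$. If $u$ is SOS then so is
$2^k(1+u^k)-(1+u)^k$, because a polynomial nonnegative on $\R_+$ has the form
$\sigma_0(u)+u\sigma_1(u)$. Step 1 therefore shows that
\begin{equation}\label{local}
C\Theta_N(1+W_j^N)\pm G\quad\mbox{is SOS for each }j.
\end{equation}

A continuous partition of unity $(u_j^0)$ subordinate to the cover satisfies
$\sum_ju^0_j\max(1,2W_j)=1$ on $Z$. By Weierstrass' theorem there are polynomials
$u_j,V_j$, with $\sum_ju_j\equiv1$, such that
\[
u_j,\qquad V_j-1,\qquad V_j-2W_j,\qquad 2^{1/J}-\textstyle\sum_ju_jV_j
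\]
are all positive on $Z$. Write $P\preceq P'$ if $P'-P$ lies in the preordering that
they generate. By Putinar's theorem, the finitely many squarefree products of these
generators lie in $Q(Z)_C$. So a certificate of degree $O(N)$ in the preordering
yields one in $Q(Z)_{CN}$.

Each monomial $u^\gamma$ in the expansion of $1=(\sum_ju_j)^{JN}$ has some
$\gamma_j\ge N$. Grouping the terms by the first such $j$ gives $1=\sum_j\sigma_j$
with $\sigma_j\succeq0$. If $\gamma_j\ge N$ then $(2W_j)^N\preceq V^\gamma$. Hence,
with telescoping certificates of degree $O(N)$,
\[
\sum_j\sigma_jW_j^N\preceq2^{-N}\Big(\sum_ju_jV_j\Big)^{JN}\preceq1.
\]
Multiply (\ref{local}) by $\sigma_j$, sum over $j$, and add
$C\Theta_N(1-\sum_j\sigma_jW_j^N)$. The result is $2C\Theta_N\pm G$.\qed

\subsection{Proof of Lemma \ref{sup}}\label{pf-sup}
\emph{Step 1: quadratics.} Let $\xi\in\R^t$ and an affine function $l$ range over
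bounded sets, and suppose that $l+C_0|a-\xi|^2\ge0$ on $\A$. We claim that,
uniformly,
\begin{equation}\label{quad}
l+C|a-\xi|^2+C\tau_N^2\in Q(\A)_{CN}.
\end{equation}
If (\ref{eb}) fails, this is Theorem \ref{zg} with $\eta=\min(1,\tau_N^2)$.

Assume (\ref{eb}). Put $v=a-\xi$ and let $\bar q_j$ be the linearization of $q_j$ at
$\xi$. For $|v|\le1$,
\[
l+C_0|v|^2\ge-C\dist(a,\A)\ge-C\max_j\max(0,-\bar q_j)-C|v|^2,
\]
while $l\ge-C|v|^2$ for $|v|\ge1$. So for some $C_2$ and all $a\in\R^t$,
\[
\max_{y\in[0,C_2]^L}\Big(l+C_2|v|^2-\sum_jy_j\bar q_j\Big)\ge0.
\]
The bracket is convex in $a$ and affine in $y$. By the minimax theorem, a single $y$
makes it a nonnegative quadratic, hence SOS. It remains to see that
$\bar q_j-q_j+C|v|^2\in Q(\A)_C$. Now $\bar q_j-q_j$ is a sum of terms
$2v_iv_{i'}g$, where $g$ has bounded degree and coefficients. We have
\[2v_iv_{i'}g+v_i^2+Cv_{i'}^2=(v_i+gv_{i'})^2+v_{i'}^2(C-g^2),\]
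and $C-g^2\in Q(\A)_C$ by Lemma \ref{norm}. This proves (\ref{quad}).

\emph{Step 2: averaging.} If $\Phi=0$, Lemma \ref{norm} applies directly. Otherwise
divide $G$ and $\Phi$ by $\|\Phi\|_{C^2(O)}$, multiply $\Phi$ by a fixed cutoff, and
shrink $O$. We may then assume that $\|\Phi\|_{C^2(\R^{n+t})}\le C$ and
$O\subset[-b/4,b/4]^{n+t}$. Let $\Phi^*(x):=\max_\A\Phi(x,\cdot)$. For
$\xi=(\xi',\xi'')\in[-b,b]^{n+t}$, let $l_\xi(a)$ be the linearization of
$\Phi(\xi',\cdot)$ at $\xi''$. Then $l_\xi(a)=\Phi(\xi',a)+O(|a-\xi''|^2)$, and
(\ref{quad}) gives
\[
P_\xi:=\Phi^*(\xi')-l_\xi+C|a-\xi''|^2+C\tau_N^2\in Q(\A)_{CN}.
\]
A convex set in finite dimension contains the mean of any integrable random vector
with values in it. Hence
$P:=\int\kk^+((x,a),\xi)P_\xi(a)\,d\pi(\xi)\in Q(\X\times\A)_{CN}$.

Define the polynomial $w^0(x):=\int\kk(x,\xi')\Phi^*(\xi')\,d\pi(\xi')$. By (K1) and
(K2), $P=w^0-\Phi+O(\tau_N^2)$ on $O$. So $w^0-G-P$ has degree $O(N)$ and is bounded
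on $O$ by $\eta:=\sup_O|G-\Phi|+C\tau_N^2$. By Lemma \ref{norm}, $w:=w^0+C\eta$
satisfies $w-G\in Q(\X\times\A)_{CN}$.

Finally, (K1) applied to each $\Phi(\cdot,a)$ gives $w^0-\Phi^*+CN^{-2}\ge0$ on
$[-b,b]^n$. By symmetry of $\kk$, $\int(w^0-\Phi^*)\,d\pi=0$. Since
$\lambda\le C\pi$, it follows that $\int(w^0-\Phi^*)\,d\lambda\le CN^{-2}$.\qed

\subsection{Proof of Lemma \ref{partition}}\label{pf-partition}
The sequence $M_k:=(2b)^k(m_{4pk}/m_0)^{1/(4p)}$ is log-convex and increasing, with
$M_0=1$. Put
\[
S_N:=\sum_{k=1}^N\frac{M_{k-1}}{M_k},\qquad\delta:=\frac8{S_N},\qquad
W(s):=\sum_{k=0}^{N+1}\frac{s^{2k}}{M_k^2}.
\]
By Carleman's inequality,
$S_N\ge c\sum_{k=1}^NM_k^{-1/k}\ge c\sum_{k=1}^N1/R_{4pk}\ge c\Lambda_N$. The first
two claims of (a) are clear. The third follows from Minkowski's inequality, which
gives $\|W(|\omega|)\|_{L_{2p}(|\mu_a|)}\le C\sum_k4^{-k}$.

Consider the Banach space of continuous functions with finite norm $\sup|g|/W$. For
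$k\le N+1$ we have $|s|^k\le M_kW(s)$. For $k\le N$, let $d_k(\eta)$ be the distance
from $s^ke^{i\eta s}$ to the complex polynomials of degree at most $N$. Then
$d_k\le M_k$ and $d_k(0)=0$. For $k<N$ the map $\eta\mapsto s^ke^{i\eta s}$ is $C^1$
in norm, so
\[|d_k(\eta)-d_k(\eta_0)|\le\Big|\int_{\eta_0}^\eta d_{k+1}\Big|.\]

Let $\beta(\eta):=\max_{k\le N}d_k(\eta)/(2^kM_k)$. Suppose that
$\beta(\eta_0)\le2^{-j}$ with $1\le j\le N$, and let $\bar\beta$ be the supremum of
$\beta$ on $|\eta-\eta_0|\le M_{j-1}/(4M_j)$. On this interval the terms with
$k\ge j$ are at most $2^{-j}$. By log-convexity, those with $k<j$ are at most
$2^{-j}+\bar\beta/2$. Hence $\bar\beta\le2^{1-j}$.

Start from $\eta_0=0$ and iterate with $j=N,N-1,\dots,j_0+1$, where
$j_0=\lfloor S_N/2\rfloor$. We obtain $d_0\le2^{-j_0}$ on
$|\eta|\le(S_N-S_{j_0})/4$. Since $S_{j_0}\le j_0$, this range contains
$|\eta|\le1/\delta$.

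By Fourier inversion, each $\psi_j$ is a superposition of such exponentials, with
total mass at most $1$. Taking real parts, there are real polynomials $P_j$ of
degree at most $N$ with $|P_j-\psi_j|\le2^{1-4/\delta}W\le C\delta^\nu W$. Treating
$|s|\le1/(2\delta)$ and $|s|>1/(2\delta)$ separately, we also get
\[\sum_{j\notin I}\psi_j(s)\le C\delta^\nu+(2\delta|s|)^\nu\le C\delta^\nu W(s).\]
So $\phi_j:=P_j+C'\delta^\nu W$ satisfies (b) when $C'$ is large.\qed

\subsection{Proof of Theorem \ref{main}(i) and (ii)}\label{pf-upper}
A tilde indicates that each $\phi_j$ has been replaced with $\psi_j$.

(i) Let $\K^\eta$ be the closed $\eta$-neighborhood of $\K$, and take $h$ as in
(\ref{h}) with $\K'=\K^\eta$. By (\ref{decay}), $0\le\tilde h\le C$. By
(\ref{replace}), $\T h\le\T\tilde h+C\delta$ on $\X\times\A$.

Let $z$ stay in a compact set. By (\ref{decay}), the indices with
$|z-\delta j|>\eta$ contribute $O(\delta^2/\eta^2)$ to $\tilde h(z)$. For any other
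index there are two cases. If $\delta j\in\K^\eta$ then $z\in\K^{2\eta}$. If not,
$\Delta(\delta j)$ is bounded away from $0$, because the real zeros of $F$ lie in
$\K$; so $e(\delta j)=O(\delta^2)$. Thus $\tilde h\le1_{\K^{2\eta}}+o(1)$ locally
uniformly as $N\to\infty$. The family $(\mu_a)$ is tight, so
$\T h(x,a)\le\mu_a((\K^{2\eta})_x)+o(1)$ uniformly on $\X\times\A$.

The function $\max_\A\T h(x,\cdot)$ is continuous, so it can be approximated
uniformly on $\X$, strictly from above, by polynomials $w$. By Putinar's theorem and
Lemma \ref{feasible}, $(h,w)$ is feasible for large $d$. Therefore
\[\lim_d\rho^*_d\le\int\max_{a\in\A}\mu_a((\K^{2\eta})_x)\,d\lambda(x).\]
As $\eta\downarrow0$, the upper semicontinuous functions
$a\mapsto\mu_a((\K^{2\eta})_x)$ decrease to $\mu_a(\K_x)$ on the compact set $\A$. So
their maxima decrease to $\kappa(x)$, and $\rho^*_d\to\rho$. Then (\ref{old})
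follows from (\ref{markov}).

(ii) If $\Lambda_d$ is bounded, take $h=1$ and $w$ constant. Otherwise take
$\K'=\K$ in (\ref{h}). Write the indices as $(i,j)\in I^n\times I^p$, so that
\[h=\sum_i\phi_i(x)\big(H_i(\omega)+B_i(x)H_i'(\omega)\big),\]
where
\[
H_i=\sum_{j:\,\delta(i,j)\in\K}\phi_j,\qquad
H_i'=C_1\sum_{j:\,\delta(i,j)\notin\K}e(\delta(i,j))\,\phi_jB_j.
\]
By (\ref{decay}), $0\le\tilde H_i\le C$. So $\T\tilde H_i$ is bounded and Lipschitz
on $U$, uniformly in $i$ and $N$. The polynomial $\T H_i$ has degree $O(N)$, and by
(\ref{replace}) it is within $C\delta$ of $\T\tilde H_i$ on $U$.

Mollify $\T\tilde H_i$ at scale $\tau_N$. On a smaller fixed neighborhood of $\A$,
this gives a function within $C\tau_N$ of $\T\tilde H_i$ whose $C^2$-norm is at most
$C/\tau_N$. Lemma \ref{sup} with $n=0$ then shows that
\[
b_i-\T H_i\in Q(\A)_{CN},\qquad\mbox{where }
b_i:=\max_\A\T\tilde H_i+C(\delta+\tau_N).
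\]
Define $b_i'$ from $H_i'$ in the same way, and let
$w:=\sum_i\phi_i(b_i+B_ib_i')$. As $\phi_i$ and $B_i$ are SOS, $(h,w)$ is feasible
at step $CN$.

We now estimate $w$. Let $z=(x,\omega)$, $\xi=\delta(i,j)$ and
$\Gamma=(1+|z-\xi|/\delta)^2$. Then
\[1_\K(\xi)\le1_\K(z)+e(z)\Gamma\qquad\mbox{and}\qquad e(\xi)\le e(z)\Gamma.\]
Indeed, if $\xi\in\K$ and $z\notin\K$ then $F$ vanishes somewhere on $[z,\xi]$, so
$\Delta(z)\le|z-\xi|$. The second bound holds because $\Delta$ is $1$-Lipschitz.
Using $\mu_a\le\bar\mu$ on the error terms, we get for every $x\in\X$
\[
\max_\A\T\tilde H_i+B_i(x)\max_\A\T\tilde H_i'\le
\kappa(x)+C\int e(z)\sum_j\psi_j(\omega)B_{(i,j)}(z)\,\Gamma\,d\bar\mu(\omega).
\]
Multiply by $\psi_i(x)$ and sum over $i$. The numbers $b_i,b_i'$ are bounded, so
(\ref{decay}) and (\ref{replace}) yield
\begin{equation}\label{pointwise}
w(x)\le\kappa(x)+C\int e(x,\omega)\,d\bar\mu(\omega)+C(\delta+\tau_N),
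\qquad x\in\X.
\end{equation}

It remains to integrate $e$. For a univariate polynomial $g$ of degree at most $k$,
\begin{equation}\label{roots}
\{s\in\R:|g(s)|<r|g'(s)|\}\quad\mbox{has length at most }2k^2r,
\end{equation}
since each such $s$ is within $kr$ of a complex root. The measure
$\lambda\otimes\bar\mu$ is dominated by a multiple of a product of Cauchy laws. Apply
(\ref{roots}) to every partial derivative of $F$ along every coordinate direction.
Outside a set of measure $Cr$, we get $F\ne0$ and
$|\partial^\gamma F|\le r^{-|\gamma|}|F|$ for all $\gamma$. At such a point
$|F(z+v)/F(z)-1|\le\exp(\|v\|_1/r)-1$ for complex $v$, so $\Delta(z)\ge cr$.

Hence $(\lambda\otimes\bar\mu)\{\Delta\le r\}\le Cr$, and
\[\int e\,d(\lambda\otimes\bar\mu)\le\int_0^1C\delta s^{-1/2}\,ds\le C\delta.\]
Integrating (\ref{pointwise}) and taking $N=\lfloor d/C\rfloor$ completes the
proof.\qed

\subsection{Proof of Theorem \ref{main}(iii)}\label{pf-lower}

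\begin{lem}\label{onesided}
Let $b,r>0$ and $0<r_1\le r_2\le\cdots$. Let $\theta\ge0$ be measurable, with
$\theta\ge e^{-bk}$ on $[-r_k,r_k]$ for all $k$. Let $E\subset\R$ be closed, with
$0\in E$ and $E\cap(0,r)=\emptyset$. Every polynomial $h\ge1_E$ of degree at most $N$
satisfies
\[
\int(h-1_E)\,\theta\,ds\ge\frac{c(b,r,r_1)}{S},\qquad\mbox{where }
S:=\sum_{k=1}^N\frac1{r_k}.
\]
\end{lem}

\begin{proof}
Let $g:=(h-1_E)\theta\ge0$ and $y:=1/(4S)\le r_1/4$. We may assume that
$\int g\le y$. On $[-r_k,r_k]$ we have $h\le1+e^{bk}g$, and so $\log^+h\le bk+g$.

The mean of $h$ on $[-r_N,r_N]$ is at most $1+e^{bN}$. By Nikolskii's inequality,
its maximum there is at most $CN^2$ times this mean. Chebyshev's inequality then
gives $\log^+h(s)\le CN+N\log(|s|/r_N)$ for $|s|>r_N$.

Thus $\log^+h\le g+q$ on $\R$, where $q=b$ on $[-r_1,r_1]$ and, by Abel summation,
\[
\int_{|s|>r_1}\frac{q(s)}{s^2}\,ds\le
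2b\sum_{k=2}^Nk\Big(\frac1{r_{k-1}}-\frac1{r_k}\Big)+\frac{CN}{r_N}\le CS.
\]
In each half-plane $\log|h|$ is at most its Poisson integral. With $P_\eta$ the
Poisson kernel, we get for $|\xi+i\eta|\le2y$ and $\eta\ne0$
\[
\log^+|h(\xi+i\eta)|\le(P_{|\eta|}*g)(\xi)+b+C|\eta|S\le(P_{|\eta|}*g)(\xi)+C.
\]
So the area integral of $\log^+|h|$ over this disc is at most
$4y\int g+Cy^2\le Cy^2$. By subharmonicity, $|h|\le C$ on the disc of radius $y$. By
Cauchy's estimate, $|h'|\le C/y$ on $[0,y/2]$. Since $h(0)\ge1$, we have $h\ge1/2$ on
an interval $(0,cy)\subset(0,r)$. Hence $\int g\ge e^{-b}cy/2$.
\end{proof}

Now let $0<\kappa(x_0)<1$. Since $\kappa(x_0)<1$, the function
$\min_\ell f_\ell(x_0,\cdot)$ takes a positive value. Its zero set is then Lebesgue
null, so $\kappa(x_0)>0$ forces it to take a negative value as well. Hence there are
balls $B^-,B^+\subset\R^p$, of a common radius $r$, such that $B^-\subset\K_x$ and
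$B^+\cap\K_x=\emptyset$ for all $x$ near $x_0$.

Consider a line parallel to the line through the two centers, at distance at most
$r/2$ from it, and oriented from $B^-$ to $B^+$. Take as origin the last point of
$\K_x$ before $B^+$. It lies in a fixed bounded set and is followed by an interval of
length $r$ outside $\K_x$.

Put $r_k:=cR_k/2$, with $c$ as in Assumption \ref{tail}. Since $R_k\to\infty$, there
is a fixed $k_0$ such that the segment $[-r_k,r_k]$ of the line lies in
$\{|\omega|\le cR_{k+k_0}\}$. So Lemma \ref{onesided} applies on the line, uniformly,
with $N=2d$ and $S\le C\Lambda_d$. Integrating over the lines gives, for all
$a\in\A$,
\[w(x)\ge\T h(x,a)\ge\mu_a(\K_x)+c/\Lambda_d.\]
Now maximize over $a$. The bound on $\rho^*_d$ follows because neighborhoods of
$x_0$ have positive $\lambda$-measure.\qed

\subsection{Proof of Theorem \ref{sets}}\label{pf-sets}
We have $|\mu_a(\K_x)-\mu_a(\K_{x'})|\le\bar\mu\{\Delta(x,\cdot)\le|x-x'|\}$, so
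$\kappa$ is Lipschitz. Let $\eta:=1/\Lambda_d$ and $N:=\lceil\Lambda_d\rceil$. Note
that $1/d\le C\eta^2$ and $\tau_d\le C\eta$. By (\ref{pointwise}) and
(\ref{margin}), some pair $(h^\circ,w^\circ)$ feasible at step $d$ satisfies
$w^\circ\le\kappa+C\eta$ on all of $\X$.

As $\rho^*_d-\rho^*_{2d}\le C\eta$, the pigeonhole principle gives $k\in[d,2d]$ with
\begin{equation}\label{flat}
\rho^*_k-\rho^*_{k+nN}\le C\eta N/d\le C\eta^2.
\end{equation}
We compare $w_k$ with the solution obtained by switching to $w^\circ$ near
$\{\kappa=\eps\}$.

Take $b$ with $\X\subset[-b/4,b/4]^n$. For $r\ge C_0\eta$, with $C_0$ large, let
$S_r:=\{x\in\X:|\kappa(x)-\eps|\le r\}$ and
$E:=\{\xi\in[-b,b]^n:\dist(\xi,S_r)\le r\}$. Put
\[
\sigma_1:=\int_E\kk^+(\cdot,\xi)\,d\pi(\xi),\qquad
\sigma_0:=\int_{[-b,b]^n\setminus E}\kk^+(\cdot,\xi)\,d\pi(\xi).
\]
The second moment bound in (K1), together with (K2), shows that $\sigma_1\ge1/2$ on
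$S_r$. Since $\kappa$ is Lipschitz, it also shows that
\[\sigma_1\le C(1+|\kappa-\eps|/r)^{-2}+C2^{-N}\quad\mbox{on }\X.\]
So $\int\sigma_1\,d\lambda\le Cr$ by (\ref{margin}).

By (K2), $\sigma_0$, $\sigma_1$ and $\sigma_0+\sigma_1-1$ are SOS in $x$. Hence
$\sigma_0(h_k,w_k)+\sigma_1(h^\circ,w^\circ)$ is feasible at step $k+nN$, and
\[
\rho^*_{k+nN}\le\rho^*_k+k^{-2}+C2^{-N}-\int\sigma_1(w_k-w^\circ)\,d\lambda.
\]
With (\ref{flat}), this gives
$\int_{S_r}(w_k-\kappa)\,d\lambda\le C\eta r+C\eta^2\le C\eta r$.

At a point of $\X^*_\eps\setminus\X^k_\eps$ outside $S_r$ we have $w_k-\kappa>r$. So
the points of this set in $S_{2r}\setminus S_r$ have measure at most $C\eta$. Sum
over $r=2^jC_0\eta\le1$ and add $\lambda(S_{C_0\eta})\le C\eta$. We obtain
$\lambda(\X^*_\eps\setminus\widehat\X^{2d}_\eps)\le C\eta\log(1/\eta)$, which proves
the upper bound.

For the lower bound, cover the compact set $\{\eps/2\le\kappa\le\eps\}$ by finitely
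many neighborhoods given by Theorem \ref{main}(iii). On this set
$w_k\ge\kappa+c/\Lambda_d$ for all $k\le d$. So for large $d$, $\widehat\X^d_\eps$
misses $\{\eps-c/\Lambda_d<\kappa<\eps\}$.\qed

\subsection{Proof of Theorem \ref{th-stokes}}\label{pf-stokes}
(i) Replace $f$ with $C(1+|\omega|^2)^Mf$. This does not change $\K$, and a
certificate for the new $f$ is one for the old, since the factor is SOS. By
(\ref{loj}), for $C$ large we now have $|\nabla_\omega f|\ge1$ wherever $|f|\le1$ and
$x\in\X'$.

Below, $(x,a)$ ranges over $\X'\times\A'$, where $\A'$ is a compact neighborhood of
$\A$ on which $\Sigma\succ0$. We fix an open $O\supset\X\times\A$ whose closure lies
in the interior of $\X'\times\A'$. For $N$ large, put
\[\delta:=N^{-1/6},\qquad R:=N^{2/3},\qquad k:=13.\]

\emph{Step 1: a boundary layer.} Call a smooth function of $(x,a,\omega)$
\emph{temperate} if it does not depend on $N$ and each of its derivatives grows at
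most polynomially in $\omega$. Let $\beta\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$.
The field $V:=\beta(2f)\Sigma^{-1}\nabla_\omega f/|\nabla_\omega f|^2$ is temperate.
For smooth $\varphi$ and $\Psi$,
\begin{equation}\label{leibniz}
\D(\varphi(f)\Psi V)=\varphi'(f)\beta(2f)\Psi+\varphi(f)\D(\Psi V).
\end{equation}
Define temperate functions by $\Psi_0:=1$ and $\Psi_{j+1}:=-\D(\Psi_jV)$.

Fix a smooth $\chi$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, with
\[\int_{-1}^0(1-\chi(s)^2)\,s^j\,ds=0,\qquad0\le j<k.\]
To obtain it, start from a step with values in $[0,1]$ whose transition lies in
$[-\eta,0]$. Its $k$ moments are $O(\eta)$. Cancel them by adding to its square a
smooth function of size $O(\eta)$ supported in $(-1,-1/2)$, and take the square root.

Let $\varphi_0:=1-\chi^2$ and $\varphi_{j+1}(s):=\int_{-1}^s\varphi_j$. These
functions vanish on $(-\infty,-1]$, and $\varphi_j(0)=0$ for $1\le j\le k$. So
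\[u:=\sum_{j=0}^{k-1}\delta^{j+1}\varphi_{j+1}(f/\delta)\,\Psi_jV\]
equals $fv_0$ with $v_0$ smooth. By (\ref{leibniz}) the sum $\D u$ telescopes:
\begin{equation}\label{layer}
\chi(f/\delta)^2+\D u-1=-\delta^k\varphi_k(f/\delta)\Psi_k
\qquad\mbox{on }\{f\le1/2\}.
\end{equation}

Let $\Phi(x,a):=\int\chi(f/\delta)^2\,d\mu_a$. Integrating (\ref{layer}) over $\K_x$
gives
\begin{equation}\label{bias}
|\Phi(x,a)-\mu_a(\K_x)|\le C\delta^k\le CN^{-2}.
\end{equation}
Moreover $\|\Phi\|_{C^2(O)}\le C$. Indeed, put $\varphi=\chi(\cdot/\delta)^2$. Each
derivative of $\Phi$ of order at most $2$ is a sum of integrals
$\int\varphi^{(j)}(f)\Psi\,d\mu_a$, with $\Psi$ temperate and $j\le2$. If $j\ge1$,
(\ref{leibniz}) turns such an integral into
$-\int\varphi^{(j-1)}(f)\D(\Psi V)\,d\mu_a$. If $j=0$ it is bounded.

\emph{Step 2: a smooth certificate.} Let $\zeta,\zeta_0,\zeta_1$ be fixed smooth
functions of $\omega/\log N$, chosen as follows. The function $\zeta$ has compact
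support and equals $1$ on $|\omega|\le3\log N$. Further, $\zeta_0^2+\zeta_1^2=1$,
with $\zeta_1=0$ on $|\omega|\le\log N$ and $\zeta_0=0$ on $|\omega|\ge2\log N$. Let
$\varrho$ be a fixed smooth function of $f/\delta$, equal to $0$ for $f\le\delta$ and
to $1$ for $f\ge2\delta$. Put
\[
H:=\zeta\,\chi(f/\delta),\qquad v:=\zeta\,\beta(f/3\delta)\,v_0,\qquad
E:=H^2+\D(fv)-1.
\]
The derivatives of order $j\ge0$ of these three functions are at most
$C_j\delta^{-j}(\log N)^{C_j}$. Next put
\[
E_0:=\zeta_0\varrho\,\frac{E+1}2,\qquad
E_1:=\zeta_0\varrho\,\frac{E-1}{2\sqrt f},\qquad E_2:=\zeta_1\sqrt{N+E},
\]
with $E_1=0$ where $f\le\delta$. These functions are smooth, and
\begin{equation}\label{smooth}
H^2+N\zeta_1^2+\D(fv)-1-E_0^2-E_2^2+fE_1^2=\zeta_0^2(1-\varrho^2)E.
\end{equation}
The right side is supported in $\{f\le2\delta,\ |\omega|\le2\log N\}$. There $E$ is
given by (\ref{layer}), so the right side is $O(\delta^{13}(\log N)^C)=o(N^{-2})$.

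\emph{Step 3: a polynomial certificate.} We use the simultaneous form of Jackson's
theorem \cite{BBL}: if $g\in C^j$ is supported in a fixed cube, then on that cube
some polynomial of degree at most $N$ is within $C_jN^{1-j}\|g\|_{C^j}$ of $g$ in
$C^1$-norm.

The derivatives of order $j$ of $H,\zeta_1,v,E_0,E_1,E_2$ are at most
$C_jN\delta^{-j}$. After rescaling $\omega$ by $R$ and multiplying by fixed cutoffs,
their $C^j$-norms are at most $C_jN^{1+5j/6}$. So they have approximants
$\hat H,\hat\zeta_1,\hat v,\hat E_0,\hat E_1,\hat E_2$ of degree at most $N$, with
$C^1$-error $O(N^{2-j/6})$ on $O\times[-R,R]^p$. We take $\hat H$ and $\hat\zeta_1$
independent of $a$, as $H$ and $\zeta_1$ are.

Fix $j$ large, and let $G$ be the left side of (\ref{smooth}) with these
approximants inserted. Then $\deg G\le3N$, and $|G|\le N^{-2}$ on
$O\times[-R,R]^p$. Define the SOS polynomial
\[h:=\hat H^2+N\hat\zeta_1^2+CN^{-2}\Theta_{3N}.\]
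By Lemma \ref{norm},
\[
h+\D(f\hat v)-1=(CN^{-2}\Theta_{3N}+G)+\hat E_0^2+\hat E_2^2-f\hat E_1^2
\]
belongs to $Q(\X\times\A\times\R^p,-f)_{CN}$.

\emph{Step 4: the value.} Let $(x,a)\in O$. For $\omega\in[-R,R]^p$,
\[|h-\chi(f/\delta)^2|\le CN^{-2}\Theta_{3N}+CN\,1_{\{|\omega|\ge\log N\}}.\]
Outside this cube, Chebyshev's inequality along rays bounds the left side by
$C^N(|\omega|/R)^{6pN}$. For each fixed $i\ge1$, Gaussian moments satisfy
\[\int(|\omega|/R)^{iN}d\mu_a\le(C\sqrt N/R)^{iN}=(CN^{-1/6})^{iN}.\]
Also $\mu_a\{|\omega|\ge\log N\}$ decays faster than any power of $N$. Hence
$|\T h-\Phi|\le CN^{-2}$ on $O$.

Lemma \ref{sup} and (\ref{bias}) now give $w$ with $w-\T h\in Q(\X\times\A)_{CN}$
and $\int w\,d\lambda\le\rho+C\tau_N^2$. So $(h,w,0,\hat v)$ is feasible for
(\ref{sdp-stokes}) at step $CN$, which proves (i).

(ii) Let $\mathcal N$ be the standard normal distribution function. Then
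$\kappa(x)=\mathcal N((x+0.1)/\sigma)$, with $\sigma=1$ for $x\le-0.1$ and
$\sigma=0.8$ for $x\ge-0.1$. So $g(u):=\kappa(\cos u)\sin u$ is continuous on
$[0,\pi]$ and vanishes at both ends. It is smooth except at $u_0=\arccos(-0.1)$,
where $g'$ has a jump $J\ne0$.

If $\deg w\le2d$ and $j\ge2d+2$, then $w(\cos u)\sin u$ is orthogonal to $\sin ju$.
Two integrations by parts give
\[
\int_{-1}^1|w-\kappa|\,dx\ge\Big|\int_0^\pi g(u)\sin ju\,du\Big|
=\frac{|J\sin ju_0|}{j^2}+O(j^{-3}).
\]
Since $\sin u_0\ne0$, one of $j=2d+2$ and $j=2d+3$ has $|\sin ju_0|\ge c$. This
proves the lower bound for large $d$, and hence for all $d$. The two orders follow
from (i) and Theorem \ref{main}.\qed

\end{document}
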